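# Ridge approximation, regularly decaying Legendre coefficients and optimality of equidistributed directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best $L^2$-approximation $\mathcal{NRA}_n(f)$ of a radial function $f$ in the unit disc by sums of $n$ planar waves with free profiles and free directions. K.I. Oskolkov showed by an example that the optimal directions need not be equidistributed. We ask when they are.

Let $\varepsilon_m$ be the squared Fourier–Legendre coefficients of $f$. We prove that there is an absolute constant $s_0$, which we do not compute, with the following property. If $m^{s_0}\varepsilon_m$ is non-increasing for $m\ge n/2$, then equidistributed directions are optimal, and
$$\mathcal{NRA}_n(f)^2=\sum_{k=1}^\infty\frac{2}{4k^2-1}\,\mathcal{PA}_{2kn-1}(f)^2 ,$$
where $\mathcal{PA}_m(f)$ is the error of best approximation by polynomials of degree $m$. If also $\varepsilon_n>0$, no other directions are optimal. This solves the problem exactly, for all large $n$, for the Gaussian and for sufficiently high powers of $|\mathbf x|$.

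We also compute the second variation of the error at the equidistributed set. This set is a strict local minimum, up to rotations, whenever $\varepsilon_m$ is positive and non-increasing. For the entire function $\sin\pi|\mathbf x|^2$ it is not a local minimum for any even $n$.

**Math. Subject Classification:** 41A30, 41A50, 41A55, 41A63.

**Keywords and Phrases:** Ridge Approximation, Radial Functions, Optimal Directions, Quadrature Formulas.

## 1 Introduction

A *planar wave* in the unit disc $\mathbb B^2$ is a function $F(\mathbf x\cdot\boldsymbol\xi)\in L^2(\mathbb B^2)$, where $|\boldsymbol\xi|=1$. Opposite vectors generate the same waves, so we label directions by doubled angles:
$$\boldsymbol\xi(\theta):=\langle\cos\tfrac\theta2,\ \sin\tfrac\theta2\rangle,\qquad \theta\in\mathbb T:=\mathbb R/2\pi\mathbb Z .$$
For an $n$-point set $\Theta=\{\theta_j\}_1^n\subset\mathbb T$ put
$$\mathcal{RA}(f,\Theta):=\inf_{\{F_j\}}\Big\|f-\sum_1^nF_j(\mathbf x\cdot\boldsymbol\xi(\theta_j));\ L^2(\mathbb B^2)\Big\|,\qquad \mathcal{NRA}_n(f):=\inf_{|\Theta|=n}\mathcal{RA}(f,\Theta).$$
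The set $\Theta_n:=\{2\pi j/n\}_1^n$ and its rotations are called *equidistributed*. Let $\mathcal{PA}_m(f)$ be the $L^2(\mathbb B^2)$-distance from $f$ to the algebraic polynomials of degree at most $m$.

A radial function has the orthogonal expansion
$$f(\mathbf x)=\frac1{\sqrt\pi}\sum_{m=0}^\infty c_m\,l_m(|\mathbf x|^2),\qquad \varepsilon_m:=|c_m|^2,$$
where $l_m$ are the Legendre polynomials, orthonormal on $(0,1)$. Thus $\mathcal{PA}_{2m-1}(f)^2=\varepsilon_m+\varepsilon_{m+1}+\cdots$.

Oskolkov [1] proved that $c\,\mathcal{PA}_{3n}(f)\le\mathcal{NRA}_n(f)\le\mathcal{PA}_{n-1}(f)$ for radial $f$. He also refuted the guess that radial symmetry forces the optimal directions to be equidistributed. For $|\mathbf x|^2-|\mathbf x|^4$ and $n=2$, the optimal vectors have inner product $\sqrt{3/8}$.

One may ask how typical this example is. *For which radial functions is the guess correct?* We show that it is correct whenever the coefficients decay regularly and at least as fast as a certain fixed power.

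To state this quantitatively, measure arcs of $\mathbb T$ in units of $2\pi/n$. For a finite set $Y$ with consecutive gaps $d_j$, put $V(Y):=\sum(d_j-1)^2$, and let
$$\mathcal G(\Theta):=\inf\Big\{|\Theta\setminus Y|+V(Y):\ \ |Y|=n,\ \text{all gaps of $Y$ are}\ \ge\tfrac12\Big\}.$$
Then $0\le\mathcal G(\Theta)\le n$, and $\mathcal G(\Theta)=0$ only for equidistributed sets.

**Theorem 1** *There are absolute positive constants $s_0$, $c_*$ with the following property. Let $n\ge2$, and let $f\in L^2(\mathbb B^2)$ be a radial function such that*
$$m^{s_0}\varepsilon_m\ \text{ is non-increasing for }\ m\ge n/2. \tag{1}$$
*Then for every $n$-point set $\Theta$*
$$\mathcal{RA}(f,\Theta)^2\ \ge\ \mathcal{RA}(f,\Theta_n)^2+c_*\,\varepsilon_n\,\mathcal G(\Theta). \tag{2}$$
*Consequently, a best approximation by $n$ planar waves exists, and*
$$\mathcal{NRA}_n(f)^2=\mathcal{RA}(f,\Theta_n)^2=\sum_{k=1}^\infty\frac2{4k^2-1}\,\mathcal{PA}_{2kn-1}(f)^2. \tag{3}$$
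*If $\varepsilon_n>0$, only the equidistributed sets of directions are optimal.*

Condition (1) holds for all large $n$ for the functions $e^{-a|\mathbf x|^2}$ and $(a+|\mathbf x|^2)^{-1}$, $a>0$. It also holds for all large $n$ for $|\mathbf x|^\beta$ and $(1-|\mathbf x|^2)^{\beta/2}$ if $2\beta+3>s_0$ (see Section 5).

Our proof gives a large value of $s_0$, so it does not cover rough functions such as the cone $|\mathbf x|$. For these we have a local result.

**Theorem 2** *Let $n\ge2$ and let $f\in L^2(\mathbb B^2)$ be radial. Let $\Theta=\{2\pi j/n+v_j\}_1^n$ and $\hat v_r:=\frac1n\sum_jv_je^{2\pi ijr/n}$. Then, as $v\to0$,*
$$\mathcal{RA}(f,\Theta)^2=\mathcal{RA}(f,\Theta_n)^2+\frac{n^2}4\sum_{r=1}^{n-1}H_{\min(r,n-r)}|\hat v_r|^2+o(|v|^2),$$
*where*
$$H_\rho:=\sum_{k=1}^\infty\sum_{j=0}^{\rho-1}\Big(\frac{2k}{2k-1}\,\varepsilon_{kn-1-j}-\frac{2k}{2k+1}\,\varepsilon_{kn+j}\Big).$$
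*In particular, if $\varepsilon_m$ is non-increasing for $m\ge n/2$ and $\varepsilon_{n-1}>0$, then $\Theta_n$ is a strict local minimum up to rotations. If $H_\rho<0$ for some $1\le\rho\le n/2$, it is not a local minimum.*

The comparison of free, equidistributed and polynomial approximation was continued by Oskolkov in [2]. V.N. Konovalov, D. Leviatan and V.E. Maiorov [3] extended the lower estimate of [1] to higher dimensions. For the Gaussian weight, equidistributed directions had been analysed earlier by D. Donoho and I. Johnstone [4].

The second equality in (3) is an elementary computation and is not claimed as new, cf. [2]. The new assertion is the first equality. The earlier lower estimates for radial functions in the disc lose constant factors. As far as we know, the optimal directions in the disc had not been found for any non-polynomial radial function and any $n\ge2$.

The usual proofs that equally spaced points are extremal rely on a convex potential, see e.g. [5]. Here the interaction is given by oscillating Dirichlet kernels, with weights optimized separately in every degree. Moreover, in a single degree $\Theta_n$ can be worse than another set by an unbounded factor (Section 5). Gains in some degrees must therefore be balanced against losses in others.

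Section 2 recalls the reduction to quadrature formulas from [1]. In Section 3 we show that the degrees close to $n$ produce a net loss of order $\mathcal G(\Theta)$. In Section 4 we show that the higher degrees cannot make up for it.

## 2 Ridge approximation of radial functions via quadrature errors

In Sections 2–4, $C$ and $c$ denote positive absolute constants, independent of $s_0$. We write $\int T$ for the mean value of $T$ over $\mathbb T$, $\|T\|^2:=\int|T|^2$, and $e_k(\theta):=e^{ik\theta}$. The space of complex trigonometric polynomials of degree at most $m$ is $\mathcal T_m$.

**1. Quadrature errors.** For weights $w_j$ at the nodes $\theta_j\in\Theta$, put $\sigma_k:=\sum_jw_je^{ik\theta_j}$. The sequences $(\sigma_k)$ form a shift-invariant space. The squared error of the best quadrature formula with these nodes, on the unit ball of $\mathcal T_m$, is
$$q_m=q_m(\Theta):=\min_w\Big(|1-\sigma_0|^2+\sum_{0<|k|\le m}|\sigma_k|^2\Big). \tag{4}$$
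It is non-decreasing in $m$. By Hilbert space duality, $q_m$ is the least constant such that
$$\Big|\int T\Big|^2\le q_m\|T\|^2\quad\text{for all }T\in\mathcal T_m\text{ vanishing on }\Theta. \tag{5}$$
In particular, $q_m=0$ for $m<n/2$. Optimizing a scalar factor in (4) gives
$$1-q_m=\max_w\frac{|\sigma_0|^2}{\sum_{|k|\le m}|\sigma_k|^2}. \tag{6}$$
The expression in (4) is convex and invariant under $w\mapsto\bar w$. Hence the extrema in (4) and (6) are attained at real weights, for which $|\sigma_{-k}|=|\sigma_k|$.

**2. Oskolkov's duality.** For radial $f$,
$$\mathcal{RA}(f,\Theta)^2=\sum_{m=0}^\infty\varepsilon_m\,q_m(\Theta). \tag{7}$$
This is Lemma 1 of [1], combined with formulas (18), (19) there. The quadrature weights in degree $m$ are multiples of the Chebyshev coefficients of index $2m$ of the profiles $F_j$. They can therefore be optimized independently for different $m$.

**3. Equidistributed nodes.** For $\Theta_n$, the sequences $(\sigma_k)$ are all the $n$-periodic sequences. By (6),
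$$1-q_m(\Theta_n)=\frac1{2\lfloor m/n\rfloor+1}.$$
Together with (7), this gives the second equality in (3). The optimal weights are equal, and the infimum defining $\mathcal{RA}(f,\Theta_n)$ is attained with the common profile
$$F=\frac1{n\sqrt\pi}\sum_{m=0}^\infty\frac{\sqrt{2m+1}\;c_m}{2\lfloor m/n\rfloor+1}\,U_{2m}.$$
Here $U_k$ are the Chebyshev polynomials of the second kind, and the coefficients are square summable. We put
$$\Delta_m:=q_m(\Theta)-q_m(\Theta_n).$$
Thus $\Delta_m=q_m\ge0$ for $m<n$, and our task is to estimate $\sum\varepsilon_m\Delta_m$ from below.

**4. Projections.** Let $\Pi_I$ be the orthogonal projection onto the span of $\{e_k\}_{k\in I}$. For an orthonormal system $\{v_j\}$, Bessel's inequality gives
$$\sum_j|\Pi_Iv_j(\theta)|^2\le|I\cap\mathbb Z|,\qquad\theta\in\mathbb T. \tag{8}$$
For $M\ge n$, let $P^M$ be the orthogonal projection onto the polynomials with spectrum in $[0,M]$ that vanish on $\Theta$. Put $p^M_a:=\langle P^Me_a,e_a\rangle$. Then
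$$\operatorname{tr}P^M=M+1-n,\qquad p_a^M=p^M_{M-a}\le q_{\max(a,M-a)}\quad(0\le a\le M). \tag{9}$$
The symmetry comes from the map $v\mapsto e_M\bar v$. The inequality is (5) for $T=e_{-a}P^Me_a$.

**5. Gaps.** When discussing gaps we use the coordinate $x=n\theta/2\pi\in\mathbb R/n\mathbb Z$. We list a finite set $Y$ as an increasing sequence $(y_j)_{j\in\mathbb Z}$, extended periodically. By the Cauchy inequality, with $j$ running over a period,
$$\sum_j(y_{j+l}-y_j-l)^2\le l^2\,V(Y). \tag{10}$$
We also need the following case of the Montgomery–Vaughan inequality [6]. If all gaps of a finite set of nodes are at least $3/4$, then for arbitrary weights
$$\sum_{|k|\le m}|\sigma_k|^2\ge\Big(2m+1-\frac{4n}3\Big)\sum_j|w_j|^2. \tag{11}$$

## 3 Degrees close to $n$ and rigidity of the nodes

In Lemmas 1–4 we assume $n\ge48$ and use the notation
$$u:=\lfloor n/24\rfloor,\qquad N:=n+5u,\qquad\delta:=q_{n-u},\qquad P:=P^N,$$
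$$L:=[0,n/2],\qquad R:=(n/2,N],\qquad J:=\Pi_L-\Pi_R .$$
Note that $u\ge\max(2,n/48)$. By (9),
$$p_a^N\le\delta\qquad(6u\le a\le n-u). \tag{12}$$

For equidistributed nodes, the range of $P$ consists of multiples of $1-e_n$. Each of them has exactly half of its energy in $L$. The first lemma says that in general this balance is disturbed only by the *square* of the quadrature error.

**Lemma 1** *The trace norm of $PJP$ is at most $5n\delta$. Hence for every orthogonal projection $Q\le P$*
$$\sum_a|\langle JQe_a,Qe_a\rangle|\le5n\delta,\qquad\big|2\operatorname{tr}(\Pi_RQ)-\operatorname{tr}Q\big|\le5n\delta. \tag{13}$$

*Proof.* Let $\{v_j\}$ be an orthonormal basis of the range of $P$ consisting of eigenvectors of $PJP$. Let $\alpha_j=\pm1$ be the signs of the eigenvalues. Put $L_0:=[0,6u]$, $R_0:=[n-u,N]$, and
$$h:=\sum\alpha_j\big(|\Pi_Lv_j|^2-|\Pi_Rv_j|^2\big),\qquad h_0:=\sum\alpha_j\big(|\Pi_{L_0}v_j|^2-|\Pi_{R_0}v_j|^2\big).$$
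The trace norm equals $\int h$. The real polynomial $h$ vanishes on $\Theta$, because $\Pi_Lv_j=-\Pi_Rv_j$ there.

By (8), $|h_0|\le n$ and
$$|h-h_0|\le2\sqrt n\,\Big(\sum|\Pi_{L\setminus L_0}v_j|^2\Big)^{1/2}+2\sqrt n\,\Big(\sum|\Pi_{R\setminus R_0}v_j|^2\Big)^{1/2}.$$
Thus (12) gives $\|h-h_0\|\le4n\sqrt\delta$.

The degrees of $h$ and $hh_0$ are at most $n/2+11u\le n-u$, so (5) applies to both polynomials. First,
$$\|h\|^2=\int h(h-h_0)+\int hh_0\le4n\sqrt\delta\,\|h\|+\sqrt\delta\,\|hh_0\|\le5n\sqrt\delta\,\|h\|.$$
Then $\int h\le\sqrt\delta\,\|h\|\le5n\delta$. Finally, (13) follows from $QJQ=Q(PJP)Q$. ∎

For integers $M$, $b$ with $n+2u\le M\le N$ and $n-u<b\le M$, put
$$x_b^M:=2p_b^M-\mathbf 1_{\{b\ge n\}},\qquad\omega_b:=|2(b-n)+1|.$$
All $x^M_b$ vanish for equidistributed nodes.

**Lemma 2** *There is an absolute constant $s_1\ge4$ with the following property. Let the numbers $\lambda_m\ge0$ satisfy*
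$$\lambda_m\ge(n/m)^{s_1}\ \ (n-u<m<n),\qquad\lambda_m\le(n/m)^{s_1}\ \ (m\ge n),\qquad\lambda_m=0\ \ (m>n+2u),$$
*and put $\mathcal E:=\sum_{m\ge0}\lambda_m\Delta_m$. Then for every integer $M\in[n+2u,N]$*
$$\mathcal E\ \ge\ n\delta+\frac2{3n}\sum_{n-u<b\le M}\omega_b\,|x_b^M|. \tag{14}$$

*Proof.* Fix $M$ and omit the superscript in $x_b^M$. Sums over $b$ are taken over $n-u<b\le M$. For such $b$ put
$$a:=M-b<6u,\qquad v:=P^Me_a,\qquad p:=p_b^M,\qquad\gamma_b:=\langle Jv,v\rangle.$$
Then $\hat v(a)=\|v\|^2=p$ and $\|\Pi_Lv\|^2=(p+\gamma_b)/2$. By (13), $\sum|\gamma_b|\le5n\delta$.

The polynomial $T:=\operatorname{Re}(e_{-a}v)\in\mathcal T_b$ vanishes on $\Theta$, and $\int T=p$. Since $2a\le n/2$,
$$\|T\|^2=\frac p2+\frac12\operatorname{Re}\sum_{y=0}^{2a}\hat v(y)\hat v(2a-y)\le\frac p2+\frac12\|\Pi_Lv\|^2=\frac{3p+\gamma_b}4 .$$
By (5), $q_b\ge2t\int T-t^2\|T\|^2$ for all real $t$. We take $t=4/3$ and use $q_b(\Theta_n)=\frac23\mathbf 1_{\{b\ge n\}}$ to obtain
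$$\Delta_b\ge\tfrac23x_b-|\gamma_b|. \tag{15}$$

Next, $p^2\le\|\Pi_Lv\|^2$ means that $p(2p-1)\le\gamma_b$. Hence
$$x_b\ge0\quad(b<n),\qquad x_b\le2|\gamma_b|\quad(b\ge n). \tag{16}$$
Also, by (9), (12), (13) and $P^M\le P$,
$$\sum x_b=2\operatorname{tr}(\Pi_RP^M)-\operatorname{tr}P^M-2\sum_{n/2<y\le n-u}p_y^M\ \ge\ -6n\delta. \tag{17}$$

Put $\mu_b:=1+2(n-b)/n$ for $b<n$, $\mu_b:=\lambda_b$ for $b\ge n$, and $\mu:=1+1/n$. All these numbers lie in $[0,2]$. For $b<n$ we have $\mu_b-\mu=\omega_b/n$. For $b\ge n$ we have $\mu-\mu_b\ge\omega_b/n$, because $1-(1+t)^{-4}\ge2t$ on $[0,\frac14]$. Therefore (15)–(17) give
$$\sum\mu_b\Delta_b\ \ge\ \frac23\sum(\mu_b-\mu)x_b-Cn\delta\ \ge\ \frac2{3n}\sum\omega_b|x_b|-C'n\delta,$$
where $C'$ does not depend on $s_1$.

Finally, for $n-u<b<n$ we have $\Delta_b\ge\delta$ and $\lambda_b-\mu_b\ge(s_1-2)(n-b)/n$. The terms of $\mathcal E$ with $m\le n-u$ are non-negative. Thus
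$$\mathcal E-\sum\mu_b\Delta_b\ge(s_1-2)\frac{u(u-1)}{2n}\,\delta\ge(C'+1)n\delta$$
if $s_1$ is large enough. ∎

In the next two lemmas $\lambda_m$ and $\mathcal E$ are as in Lemma 2. We first show that the nodes lie in a level set of an approximate solution of the equation $B'=inB$.

**Lemma 3** *There is a polynomial $B\in\mathcal T_{2n}$ such that*
$$B=1\ \text{ on }\Theta,\qquad\max|B|\le C,\qquad\|B'-inB\|^2\le Cn\mathcal E .$$

*Proof.* In this proof $a$ runs over $3u\le a<4u$. Put
$$B_a:=1-2e_{-a}Pe_a,\qquad B:=\frac1u\sum_aB_a.$$
Then $B\in\mathcal T_{2n}$ and $B=1$ on $\Theta$. For fixed $\theta$, the number $\sum_ae^{-ia\theta}(Pe_a)(\theta)$ is a value of the polynomial $P(\sum_ae^{-ia\theta}e_a)$, whose norm is at most $\sqrt u$. Hence $|B-1|\le2\sqrt{(N+1)/u}\le C$.

By convexity, it remains to prove that
$$\sum_a\|B_a'-inB_a\|^2=\sum_a\sum_{y=0}^N(y-a-n)^2\,|\langle e_a-2Pe_a,e_y\rangle|^2\le Cn^2\mathcal E. \tag{18}$$
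We shall use the bounds $n\delta\le\mathcal E$ and
$$X:=\sum_{n+u\le b\le N}|x_b^N|\le C\mathcal E,$$
both of which follow from (14).

*The terms with $y\in L$.* We have
$$\|e_a-2\Pi_LPe_a\|^2=-x^N_{N-a}+2\langle JPe_a,Pe_a\rangle .$$
By (13), these terms contribute at most $4n^2(X+10n\delta)\le Cn^2\mathcal E$.

*The terms with $y\in R$.* Put $k=y-a$, so that $|k-n|\le n$. Consider the integers $b$ with $|b-n|<u$ for which $n\le b<k$ or $k\le b<n$. The sum of $\omega_b$ over them is at least $\min(|k-n|,u-1)^2\ge c(k-n)^2$. So these terms contribute at most
$$C\sum_a\sum_{|b-n|<u}\omega_b\,t_{a,b},\qquad t_{a,b}:=\begin{cases}\|\Pi_{(M,N]}Pe_a\|^2,&b\ge n,\\ \|\Pi_{(n/2,M]}Pe_a\|^2,&b<n,\end{cases}$$
where $M:=a+b\in[n+2u,N]$.

Consider the projection $Q^M:=P-P^M$. For $b\ge n$, since $\Pi_{(M,N]}P^M=0$,
$$t_{a,b}\le\|Q^Me_a\|^2=p_a^N-p_a^M=\tfrac12\big(x^N_{N-a}-x_b^M\big).$$
For $b<n$, since $2\|P^Me_a\|^2=x_b^M$,
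$$t_{a,b}\le x_b^M+2\|\Pi_{(n/2,M]}Q^Me_a\|^2.$$
For fixed $M$, (13) yields
$$\sum_a\|\Pi_{(n/2,M]}Q^Me_a\|^2\le\operatorname{tr}(\Pi_RQ^M)-\sum_{M<y\le N}p_y^N\le\frac{N-M+5n\delta}2-\sum_{M<y\le N}\frac{1+x_y^N}2\le C\mathcal E .$$
There are at most $n$ values of $M$, and $\omega_b\le n$. Hence, by (14),
$$\sum_{a,b}\omega_bt_{a,b}\le Cn^2X+\sum_M\sum_b\omega_b|x_b^M|+Cn^2\mathcal E\le Cn^2\mathcal E .$$
This proves (18). ∎

**Lemma 4** $\ \mathcal G(\Theta)\le C\mathcal E$.

*Proof.* Since $\mathcal G\le n$, we may assume that $\mathcal E/n$ is smaller than a suitable absolute constant. Regard $B$ as an $n$-periodic entire function of $x=n\theta/2\pi$, and put $g:=dB/dx-2\pi iB$. By Lemma 3 and Bernstein's inequalities, for real $x,y$,
$$\int_0^n|g|^2dx\le C\mathcal E,\qquad|g'(x)|\le C,\qquad|B(x+iy)|\le Ce^{4\pi|y|}.$$
If $x$ is a node, then
$$e^{-2\pi it}B(x+t)-1=\int_0^te^{-2\pi i\tau}g(x+\tau)\,d\tau. \tag{19}$$

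*Step 1: removing clusters.* Call a cell $[k,k+1]$ *good* if $|g|\le1$ on it, and *bad* otherwise. A bad cell contributes at least $c$ to $\int_0^n|g|^2dx$. So there are at most $C\mathcal E$ bad cells in a period, and good cells exist.

Every good cell contains a point where $|B-1|\ge\frac12$. Otherwise the integral of $g$ over the cell would have modulus greater than $\pi-1$.

Enlarge each maximal run of $\ell$ bad cells by the two adjacent good cells. The enlarged run lies within distance $\ell+2$ of a point where $|B-1|\ge\frac12$. By Jensen's formula and the growth estimate, it contains at most $C\ell$ zeros of $B-1$.

Remove all nodes in the enlarged runs. Their number is $r\le C\mathcal E$, and a non-empty set $\Theta'$ remains. If $x\in\Theta'$, then $|g|\le1$ on $[x-1,x+1]$. So (19) gives
$$|B(x+t)-e^{2\pi it}|\le|t|<|e^{2\pi it}-1|,\qquad0<|t|\le\tfrac34.$$
Therefore all gaps of $\Theta'$ exceed $3/4$.

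*Step 2: filling holes.* Let $[x,x+d]$ be a gap of $\Theta'$, and let $\nu\ge1$ be an integer nearest to $d$. By (19),
$$16(d-\nu)^2\le|e^{-2\pi id}-1|^2\le d\int_x^{x+d}|g(t)|^2dt .$$
Divide the gap into $\nu$ equal parts. They contribute $(d-\nu)^2/\nu$ to $V$. Doing this for every gap, we get a set $Z\supset\Theta'$ with gaps in $[\frac34,\frac32]$ and $V(Z)\le C\mathcal E$.

*Step 3: few points were added.* Let $m:=\lceil3n/4\rceil$, so that $m\le0.8n\le n-2u$. We compare two quadrature formulas of degree $m$.

The first is the optimal formula on $\Theta'$. Let $\{v_j\}$ be an orthonormal basis of the polynomials with spectrum in $[0,u]$ that vanish at the $r$ removed nodes. Put $h:=\frac1{u+1}\sum|v_j|^2$. Then $0\le h\le1$ by (8), and $\|1-h\|^2\le\int(1-h)\le r/u$. If $T\in\mathcal T_m$ vanishes on $\Theta'$, then $hT\in\mathcal T_{n-u}$ vanishes on $\Theta$. Hence
$$\Big|\int T\Big|\le\Big|\int hT\Big|+\Big|\int(1-h)T\Big|\le\big(\sqrt\delta+\sqrt{r/u}\,\big)\|T\|,$$
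which shows that $q_m(\Theta')\le C\mathcal E/n$.

The second formula has the weight $1/n$ at each point of $Z$. Take a Schwartz function $\chi$ whose Fourier transform $\int_{\mathbb R}\chi(x)e^{-2\pi ixt}dx$ equals $1$ on $[-0.8,0.8]$ and is supported in $(-1,1)$. By Poisson's formula, $\sum_l\chi(x-l)\equiv1$. So for $x\in[z_j,z_{j+1}]$
$$\Big|\sum_l\chi(x-z_l)-1\Big|\le\sum_l|\chi(x-z_{j+l})-\chi(x-z_j-l)|\le C\sum_{l\ne0}\frac{|z_{j+l}-z_j-l|}{|l|^3}.$$
By (10) and Minkowski's inequality, the mean square of the left side over a period is at most $CV(Z)/n$. By Parseval's identity, the expression in (4) for the second formula is therefore at most $C\mathcal E/n$.

The difference of the two formulas has weight $1/n$ at every point of $Z\setminus\Theta'$. Applying (11) to it, we get
$$\frac n6\cdot\frac{|Z\setminus\Theta'|}{n^2}\le\frac{C\mathcal E}n .$$
Thus $|Z\setminus\Theta'|\le C\mathcal E$, and consequently $\big||Z|-n\big|\le C\mathcal E$.

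*Step 4: restoring the number of points.* While the set has fewer than $n$ points, bisect a gap longer than $1$. While it has more than $n$ points, merge two adjacent gaps of total length less than $2$. All gaps stay in $[\frac12,2]$, and each operation changes $V$ by at most $2$. We arrive at an $n$-point set $Y$ with $|\Theta\setminus Y|+V(Y)\le C\mathcal E$. ∎

For the remaining values of $n$, a simpler estimate suffices:
$$\mathcal G(\Theta)\le Cq_{n-1},\qquad2\le n<48. \tag{20}$$
Indeed, the polynomial $\prod_j(z-e^{i\theta_j})=\sum_ka_kz^k$, $z=e^{i\theta}$, spans the range of $P^n$. By (9), $|a_k|^2\le4^nq_{n-1}$ for $0<k<n$, while $|a_0|=1$. If $q_{n-1}$ is small, Rouché's theorem puts one of the points $e^{i\theta_j}$ within $C\sqrt{q_{n-1}}$ of each root of $z^n+a_0$. Then (20) follows with $Y=\Theta$. Otherwise it follows from $\mathcal G\le n$.

## 4 Higher degrees and the proof of Theorem 1

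The numbers $q_m$ are sensitive to slow drifts of the nodes, because the window $|k|\le m$ in (6) has two sharp edges. A window with only *one* sharp edge behaves better, since a shift moves this edge to frequency zero. The symmetry $|\sigma_{-k}|=|\sigma_k|$ will let us pass to such windows with no loss at $\Theta_n$.

Let $K\ge1$ be an integer. Call a function $\varphi:\mathbb R\to[0,2]$ a *$K$-window* if it vanishes outside $[-2K,2K]$ and is smooth except for a possible jump at $0$. We also require its first three derivatives away from $0$ to be bounded by a fixed absolute constant, large enough for the cutoffs used below.

Let $\psi\le\varphi$ be $K$-windows, with $\varphi\ge1$ on some closed interval of length $1$. Put
$$\kappa_\varphi(y):=\max_{w\ne0}\frac{|\sigma_y|^2}{\sum_k\varphi(k/n)|\sigma_k|^2},\qquad\tau(\Theta):=\sum_{y\in\mathbb Z}\psi(y/n)\,\kappa_\varphi(y).$$
The denominator is positive, since $n$ consecutive $\sigma_k$ cannot all vanish. For $\Theta_n$ we have
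$$\kappa_\varphi(y)=\Big(\sum_{l\in\mathbb Z}\varphi(y/n+l)\Big)^{-1}. \tag{21}$$

**Lemma 5** *For such $\varphi$ and $\psi$, $\ |\tau(\Theta)-\tau(\Theta_n)|\le CK^4\,\mathcal G(\Theta)$.*

*Proof.* The numbers $\varphi(y/n)\kappa_\varphi(y)$ are the diagonal entries of the orthogonal projection onto the $n$-dimensional space of sequences $(\sqrt{\varphi(k/n)}\,\sigma_k)_k$. So $\tau$ is the trace of this projection against a diagonal matrix with entries in $[0,1]$.

For two $n$-point sets $\Theta$ and $Y$, these spaces share a subspace of codimension $|\Theta\setminus Y|$. Hence $|\tau(\Theta)-\tau(Y)|\le|\Theta\setminus Y|$. It remains to prove that $|\tau(Y)-\tau(\Theta_n)|\le CK^4V(Y)$ when all gaps of $Y$ are at least $\frac12$.

Consider the kernel
$$\mathcal D_\varphi(x):=\frac1n\sum_k\varphi(k/n)e^{2\pi ikx/n}.$$
For $\nu=1,2$, the function $t^\nu\varphi(t)$ is of class $C^{\nu-1}$, and its $\nu$-th derivative has variation at most $CK^{\nu+1}$. So the absolute values of its differences of order $\nu+1$ on the grid $\mathbb Z/n$ have sum at most $CK^{\nu+1}n^{-\nu}$. Summing by parts $\nu+1$ times, we obtain
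$$|\mathcal D_\varphi^{(\nu)}(x)|\le CK^{\nu+1}\operatorname{dist}(x,n\mathbb Z)^{-\nu-1},\qquad\nu=1,2. \tag{22}$$

Let $G:=[\mathcal D_\varphi(y_j-y_l)]$ and $A:=[\mathcal D_\psi(y_j-y_l)]$ be the $n\times n$ Gram matrices. Then $0\le A\le G$ and $\tau(Y)=\operatorname{tr}(G^{-1}A)$. The corresponding matrices $G_0$, $A_0$ for $\Theta_n$ are circulants. The eigenvalues of $G_0$ are the sums in (21), so $G_0\ge I$. Put $D:=G-G_0$ and $E:=A-A_0$.

The matrix $D$ is Hermitian with zero diagonal. For $1\le l\le n/2$ and cyclic indices,
$$D_{j+l,j}=\mathcal D_\varphi(l+\eta_{j,l})-\mathcal D_\varphi(l),\qquad\eta_{j,l}:=y_{j+l}-y_j-l,\qquad\sum_j\eta_{j,l}=0 .$$
Both arguments lie in $[l/2,\,n-l/2]$. Taylor's formula, (10) and (22) now give
$$\sum_j|D_{j+l,j}|^2\le\frac{CK^4}{l^2}V(Y),\qquad\Big|\sum_jD_{j+l,j}\Big|\le\frac{CK^3}lV(Y).$$
The first bound controls the Hilbert–Schmidt norm. The second controls traces against any circulant $\Gamma$ of norm at most $1$, because a row of $\Gamma$ has Euclidean norm at most $1$. Thus
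$$\|D\|_{HS}^2\le CK^4V(Y),\qquad|\operatorname{tr}(\Gamma D)|\le CK^3V(Y). \tag{23}$$
The same bounds hold for $E$.

Write $\tilde X:=G_0^{-1/2}XG_0^{-1/2}$ for any matrix $X$. From $\tilde G^{-1}=I-\tilde D+\tilde D^2\tilde G^{-1}$ we get
$$\tau(Y)-\tau(\Theta_n)=\operatorname{tr}(G_0^{-1}E)-\operatorname{tr}(G_0^{-1}A_0G_0^{-1}D)-\operatorname{tr}(\tilde D\tilde E)+\operatorname{tr}(\tilde D^2\tilde G^{-1}\tilde A).$$
The circulants in the first two terms have norm at most $1$. The third term has modulus at most $\|D\|_{HS}\|E\|_{HS}$. The last term lies between $0$ and $\operatorname{tr}\tilde D^2\le\|D\|^2_{HS}$, since $\tilde D^2\tilde G^{-1}\ge0$ and $0\le\tilde A\le\tilde G$. So (23) completes the proof. ∎

**Lemma 6** *For every $n$-point set $\Theta$ and every integer $M>n$,*
$$S_M:=\sum_{m<M}\Delta_m\ \ge\ -C(M/n)^5\,\mathcal G(\Theta).$$

*Proof.* Write $\mathcal G=\mathcal G(\Theta)$. Fix a smooth function $\psi_0$ with values in $[0,1]$, equal to $1$ on $[-0.1,0.1]$ and to $0$ outside $(-0.2,0.2)$. We claim that for every $K\ge1$
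$$\Delta_m\ge-CK^4\mathcal G/n\qquad\text{if }(K+0.1)n\le m<(K+1)n, \tag{24}$$
$$\Delta_m\le CK^4\mathcal G/n\qquad\text{if }Kn\le m\le(K+0.2)n, \tag{25}$$
$$\sum_m\psi_0(m/n-K)\,\Delta_m\ge-CK^4\mathcal G. \tag{26}$$

*Proof of (24).* Take $\psi(t):=\psi_0(10t)$, so that $\sum_y\psi(y/n)\ge n/100$. Let $0\le\varphi\le1$ equal $1$ for $|t|\le K+0.03$ and $0$ for $|t|\ge K+0.06$. If $|y|\le0.02n$, then $\varphi((y+k)/n)\le\mathbf 1_{\{|k|\le m\}}$. By (6) and shift invariance, $1-q_m\le\kappa_\varphi(y)$. For $\Theta_n$, both sides equal $1/(2K+1)$. Now average over $y$ with the weights $\psi(y/n)$ and apply Lemma 5.

*Proof of (25).* Keep the same $\psi$. Let $0\le\varphi\le1$ equal $1$ for $|t|\le K+0.3$ and $0$ for $|t|\ge K+0.4$. This time $1-q_m\ge\kappa_\varphi(y)$ for $|y|\le0.02n$, again with equality for $\Theta_n$. Average as before.

*Proof of (26).* Take $\psi(t):=\psi_0(t-K)$. Let $\varphi$ vanish for $t<0$ and be smooth and non-increasing on $[0,\infty)$, with
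$$\varphi=2\ \text{ on }[0,0.2],\qquad\varphi=1\ \text{ on }[0.3,\,2K-0.8],\qquad\varphi=0\ \text{ on }[2K-0.7,\infty).$$
Then $\psi\le\varphi$, and $\varphi\ge1$ on $[0,1]$. For $|m/n-K|\le0.2$ we have
$$\varphi\Big(\frac{m+k}n\Big)+\varphi\Big(\frac{m-k}n\Big)\le2\cdot\mathbf 1_{\{|k|\le m\}},$$
because if one argument is less than $0.3$, the other exceeds $2K-0.7$. For real weights extremal in (6), it follows that
$$\sum_k\varphi\Big(\frac{m+k}n\Big)|\sigma_k|^2\le\sum_{|k|\le m}|\sigma_k|^2.$$
By shift invariance, $1-q_m\le\kappa_\varphi(m)$. For $\Theta_n$ this is an equality, since
$$\sum_l\varphi(m/n+l)=2K-1+2\cdot\mathbf 1_{\{m\ge Kn\}}=2\lfloor m/n\rfloor+1 .$$
Multiplying by $\psi(m/n)$, summing over $m$ and applying Lemma 5, we obtain (26).

Now choose $K$ with $Kn<M\le(K+1)n$, and write
$$\mathbf 1_{\{m<M\}}=\sum_{k=1}^K\psi_0(m/n-k)+\rho_m,\qquad|\rho_m|\le1\quad(m\ge0).$$
If $\rho_m>0$, then either $m<n$ and $\Delta_m\ge0$, or (24) applies with some $k\le K$ in place of $K$. If $\rho_m<0$, then $M\le m<(K+0.2)n$ and (25) applies. At most $(K+1)n$ of the $\rho_m$ are non-zero. Together with (26), this gives $S_M\ge-CK^5\mathcal G$. ∎

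**Proof of Theorem 1.** By Section 2, it suffices to prove (2). If $\varepsilon_n=0$, then (1) gives $\mathcal{RA}(f,\Theta_n)=0$, and there is nothing to prove. So let $\varepsilon_n=1$, and take $s_0\ge\max(s_1,6)$.

Since $\Delta_m=0$ for $m<n/2$, we may redefine these $\varepsilon_m$ so that the whole sequence is non-increasing. Put $n_1:=n+2u$ if $n\ge48$, and $n_1:=n$ otherwise. By (7) and summation by parts,
$$\mathcal{RA}(f,\Theta)^2-\mathcal{RA}(f,\Theta_n)^2=\sum_{m<n_1}(\varepsilon_m-\varepsilon_{n_1})\Delta_m+\sum_{M>n_1}(\varepsilon_{M-1}-\varepsilon_M)S_M=:\Sigma_1+\Sigma_2 .$$
For $M\ge n_1$ we have $\varepsilon_M\le\varepsilon_{n_1}(n_1/M)^6$. Lemma 6 and another summation by parts give
$$\Sigma_2\ge-\frac{C\mathcal G(\Theta)}{n^5}\Big(\varepsilon_{n_1}n_1^5+\sum_{M>n_1}\varepsilon_MM^4\Big)\ge-C_1\varepsilon_{n_1}\mathcal G(\Theta),$$
where $C_1$ does not depend on $s_0$.

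Let $n\ge48$. Then $\varepsilon_{n_1}\le(24/25)^{s_0}$. Put $\lambda_m:=(\varepsilon_m-\varepsilon_{n_1})_+/(1-\varepsilon_{n_1})$. We have $\lambda_m\ge\varepsilon_m$ for $m\le n$ and $\lambda_m\le\varepsilon_m$ for $m\ge n$. By (1), these numbers satisfy the conditions of Lemma 2. Hence Lemma 4 gives
$$\Sigma_1\ge c\,(1-\varepsilon_{n_1})\,\mathcal G(\Theta).$$

Let $2\le n<48$. Then $\varepsilon_{n_1}=1$, and (1) and (20) give
$$\Sigma_1\ge(\varepsilon_{n-1}-1)\,q_{n-1}\ge c\,s_0\,\mathcal G(\Theta).$$

In both cases $\Sigma_1+\Sigma_2\ge c_*\mathcal G(\Theta)$, provided that $s_0$ is a large enough absolute constant. ∎

## 5 Comments and open problems

**1.** Let $f(\mathbf x)=g(|\mathbf x|^2)$ with $g$ smooth. By Rodrigues' formula,
$$c_m=\frac{\sqrt{\pi(2m+1)}}{m!}\int_0^1g^{(m)}(t)\,t^m(1-t)^m\,dt. \tag{27}$$
Let $a>0$. For $g(t)=e^{-at}$, this gives $0<\varepsilon_{m+1}/\varepsilon_m\le a^2/(m+1)^2$. For $g(t)=1/(a+t)$, it gives $\varepsilon_m>0$ and $\limsup\varepsilon_{m+1}/\varepsilon_m<1$. In both cases Theorem 1 applies for all large $n$. For the Gaussian with sufficiently small $a$, it applies for every $n\ge2$.

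**2.** Let $f=|\mathbf x|^\beta$ or $f=(1-|\mathbf x|^2)^{\beta/2}$, where $\beta>-1$ is not an even integer. The classical formula for the Legendre coefficients of a power gives
$$\frac{\varepsilon_{m+1}}{\varepsilon_m}=\frac{2m+3}{2m+1}\Big(\frac{2m-\beta}{2m+\beta+4}\Big)^2=1-\frac{2\beta+3}m+O(m^{-2}).$$
If $2\beta+3>s_0$, then Theorem 1 applies for large $n$, and (3) yields the sharp constant
$$\lim_{n\to\infty}\frac{\mathcal{NRA}_n(f)^2}{\mathcal{PA}_{2n-1}(f)^2}=\sum_{k=1}^\infty\frac2{(4k^2-1)\,k^{2\beta+2}} .$$
For every admissible $\beta$, the ratio $\varepsilon_{m+1}/\varepsilon_m$ is less than $1$ when $2m\ge\beta$. So Theorem 2 gives strict local optimality of $\Theta_n$ for $n\ge\max(2,\beta)$. For the cone and the hemisphere this covers all $n\ge2$.

**3.** Smoothness alone cannot replace (1). For $g(t)=\sin\pi t$, formula (27) shows that $\varepsilon_m=0$ for odd $m$ and $\varepsilon_m>0$ for even $m$. Hence $H_1<0$ for every even $n$. Thus $\Theta_n$ is not even locally optimal for $\sin\pi|\mathbf x|^2$ when $n$ is even. The example $g(t)=t-t^2$ of [1] has the same symmetry $g(t)=g(1-t)$.

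**4.** Let $\Theta$ be $\Theta_{n+1}$ with the point $0$ removed. The sequences $(\sigma_k)$ are then the $(n+1)$-periodic sequences with zero mean. For $n/2\le m\le n$, the interval $[-m,m]$ meets $2m-n$ residue classes twice and the others, including the class of $0$, once. So (4) and the Cauchy inequality give
$$q_m(\Theta)=\frac2{3n+2-2m}.$$
In particular $q_n(\Theta)=2/(n+2)$, whereas $q_n(\Theta_n)=2/3$. For the function $l_n(|\mathbf x|^2)$, equidistributed directions therefore lose a factor of at least $\sqrt{(n+2)/3}$.

**5.** We do not know whether monotonicity of $\varepsilon_m$ alone makes $\Theta_n$ globally optimal. This is equivalent to $S_M\ge0$ for all $M$ and $\Theta$. Theorem 2 supports this possibility, but the set from the previous comment is a close competitor. For it, $S_{n+1}\to\ln2-\frac23=0.026\ldots$ as $n\to\infty$. Global optimality remains open even for the cone.

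## 6 Appendix. The second variation

Here we prove Theorem 2. The number $n$ is fixed, and after a rotation we may assume that $\sum v_j=0$.

For $m<n/2$ we have $q_m\equiv0$. For $m\ge n/2$, the Gram matrix $G_m:=\big[\sum_{|k|\le m}e^{ik(\theta_j-\theta_l)}\big]$ is invertible, and $1-q_m$ is the sum of the entries of $G_m^{-1}$.

In a fixed small neighbourhood of $v=0$, the derivatives of $G_m-(2m+1)I$ of order $\nu=0,1,2$ are $O(m^\nu)$. So the derivatives of $q_m$ up to order $2$ are bounded uniformly in $m$. Therefore (7) is a $C^2$ function of $v$ and may be expanded term by term.

Fix $m\ge n/2$. By (6),
$$\frac1{1-q_m}=\min\Big\{\sum_{|k|\le m}|\sigma_k|^2:\ \sigma_0=1\Big\}.$$
The minimizing weights are real, depend smoothly on $v$, and equal $1/n$ at $v=0$. It is thus enough to consider $w_j=(1+\eta_j)/n$ with real $\eta=O(|v|)$ and $\sum\eta_j=0$. For such weights,
$$|\sigma_k|^2=\begin{cases}1-k^2\sum_{r=1}^{n-1}|\hat v_r|^2+O(|v|^3),&k\equiv0\pmod n,\\ |\hat\eta_r+ik\hat v_r|^2+O(|v|^3),&k\equiv r\not\equiv0\pmod n.\end{cases}$$

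Let $\nu_r$ be the number of $k\in[-m,m]$ with $k\equiv r\pmod n$, and let $\bar k_r$ be their mean. The sum of $(k-\bar k_r)^2$ over these $k$ is $n^2(\nu_r^3-\nu_r)/12$. The quadratic part is minimized by $\hat\eta_r=-i\bar k_r\hat v_r$, which defines a real vector $\eta$. Hence
$$\Delta_m=\frac{n^2}{12\,\nu_0^2}\sum_{r=1}^{n-1}\big(\nu_r^3-\nu_r-\nu_0^3+\nu_0\big)|\hat v_r|^2+O(|v|^3).$$

Write $m=Kn+j$ with $0\le j<n$, and put $\rho:=\min(r,n-r)$. Then
$$\nu_0=2K+1,\qquad\nu_r=2K+\mathbf 1_{\{j\ge\rho\}}+\mathbf 1_{\{j\ge n-\rho\}}.$$
So the coefficient of $\frac{n^2}4|\hat v_r|^2$ in $\Delta_m$ is
$$-\frac{2K}{2K+1}\ \text{ if }j<\rho,\qquad\frac{2K+2}{2K+1}\ \text{ if }j\ge n-\rho,\qquad0\ \text{ otherwise}.$$
This rule also gives the correct value $0$ for $m<n/2$. Multiplying by $\varepsilon_m$ and summing over $m$, we obtain the expansion in Theorem 2.

If $\varepsilon_m$ is non-increasing for $m\ge n/2$, then every term of $H_\rho$ is non-negative, and the first is at least $\frac43\varepsilon_{n-1}$. So for $\varepsilon_{n-1}>0$ the quadratic form is positive definite on $\{\sum v_j=0\}$. If instead $H_\rho<0$, then the perturbation $v_j=t\cos(2\pi j\rho/n)$ decreases the error for small $t\ne0$. ∎
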